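\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Imag}{Im}

\title{Local Complexity of Singular Learning Models at All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a singular parameter, a learning model represents far fewer distinct functions than its dimension suggests. Muta and Imaizumi quantified this with the local real log canonical threshold (RLCT): they bounded the covering number of the losses over a $\delta$-ball around a global minimizer, at resolutions $\tau>C\delta^2$.
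We determine this covering number up to constant factors at every resolution and around every parameter of an analytic model. It has order $\prod_i\max\{1,\delta^{a_i}/\tau\}$, where the integers $a_i$ are read off from the second moment matrix of the loss gradient. We deduce the exact threshold $\delta^\kappa$ down to which the RLCT bound holds. Under the assumptions of the earlier theorem, $\kappa$ always exceeds $2$. We also give a version with explicit constants. For a loss of degree $q$ in $d$ parameters, the covering number agrees with the largest covering number of a linearization, after changing $\tau$ by a factor of at most $(4d)^{5q}$.
\end{abstract}

\noindent\textbf{Keywords:} singular learning theory, covering number, real log canonical threshold, Fisher information, generalization bound

\section{Introduction}

\subsection{Background}

Singular learning theory measures the complexity of a degenerate model by the RLCT \cite{watanabe} and by its local version \cite{lau}. These quantities come from Bayesian asymptotics, whereas uniform generalization bounds rest on covering numbers. Muta and Imaizumi \cite{mi} connected the two. Let $N_\infty(\delta,\tau)$ be the $L^\infty(P)$ covering number, at radius $\tau$, of the losses with parameters in $B_\delta(w_0)$. Suppose that the loss is analytic, the problem is realizable, $w_0$ is a global minimizer, and the gradient covariance is dominated by the Hessian. Their Main Theorem 2 states that
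\begin{equation}\label{eq:mi}
N_\infty(\delta,\tau)\le\Bigl(1+\frac{2L}{\tau-\rho_\delta}\Bigr)^{2\lambda}
\qquad(\tau>\rho_\delta=C\delta^2),
\end{equation}
where $\lambda$ is the local RLCT at $w_0$. We read \eqref{eq:mi} with $L$ and $C$ independent of small $\delta$, as its proof permits.

The threshold $\delta^2$ is the error of linearizing the loss at $w_0$. Above it, the degenerate directions cannot be seen, so \eqref{eq:mi} stops where the singularity begins to affect the covering number. This leaves open how large the covering number is at finer resolutions, and how far the exponent $2\lambda$ remains valid.

\subsection{Our study}

We answer both questions and make the dependence on the dimension explicit.

\begin{itemize}
\item \textit{Sharp local covering bound (Main Theorem \ref{thm:sharp}).}
Assuming only analyticity, every parameter has integers $1\le a_1\le\dots\le a_D$ such that
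\[
N_\infty(\delta,\tau)\asymp\prod_{i=1}^D\max\Bigl\{1,\frac{\delta^{a_i}}{\tau}\Bigr\}
\]
uniformly over small $\delta$ and all $\tau>0$. The same holds in every $L^p(P)$.

\item \textit{Optimal range of the RLCT bound (Main Theorem \ref{thm:rlct}).}
At a local minimizer, the best threshold in \eqref{eq:mi} has order $\delta^\kappa$, where
\[
\kappa=\min_{2\lambda<k\le D}\frac{a_1+\dots+a_k}{k-2\lambda}.
\]
The covariance condition of \cite{mi} forces $\kappa>2$. Thus \eqref{eq:mi} improves strictly wherever it applies. It also extends to local minimizers, a problem raised in \cite{mi}.

\item \textit{Explicit bound in high dimensions (Main Theorem \ref{thm:lin}).}
For every $q\ge1$ and resolutions down to order $\delta^{q+1}$, we bound the covering number above and below by those of the linearized models. The error in the entropy is $O(q\log(4d))$ per active direction. For polynomial losses there is no threshold, and $\delta$ need not be small.
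\end{itemize}

The main technical step is an upper bound proved in the complex domain. Separated values of a map give disjoint balls centered on its complexified graph, and each ball contains a definite volume of the graph. This device is due to Gromov \cite{gromov}. We add the observation that balls with real centers meet the graph only where the map is almost real. Integrating over this thin region replaces squared Jacobian minors by their first powers, as a real covering number requires, and it only involves counting solutions in few variables.

\subsection{Related Works}

Three lines of research are relevant: (i) singular learning theory, (ii) effective dimensions based on the Fisher information, and (iii) the entropy of polynomial images.

(i) The closest work is \cite{mi}, whose Hessian rank bound we use to prove $\kappa>2$. Wang and Yang \cite{wy} derive PAC-Bayes bounds for Gibbs posteriors from singular learning theory. Shirodkar \cite{shirodkar} relates the decay of the Fisher information along a degenerate direction to the vanishing order of the Kullback--Leibler divergence. Our exponents are decay rates of a similar kind, taken for the whole spectrum along a generic line. Replacing a model by finitely many generators of an ideal is standard \cite{watanabe,lin}; we apply this idea to pairs of parameters.

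(ii) Fisher determinants were proposed as scale-dependent dimensions in \cite{berezniuk,abbas,datres}. The generalization bound of \cite{abbas} needs the logarithm of the Fisher matrix to be Lipschitz, which excludes singular points. That of \cite{datres} allows degeneracy, but uses a dimension of at least $2d/3$.

(iii) Bounding the entropy of an image by products of singular values goes back to Yomdin \cite{yomdin,yc}, and our upper bounds have the shape of his estimates. The explicit version in \cite[Theorem G]{lrt} treats near-critical sets, which are more general than balls, and has a factor exponential in the number $d$ of variables. For images of degree $q$ polynomial maps into $\R^m$, intersected with the unit ball, Zhang and Kileel \cite{zk} bound the entropy by $d\log(1/\tau)+O(d\log(qm))$. For the image of a ball, Main Theorem \ref{thm:lin} has no term linear in $d$ and comes with a lower bound.

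\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(P)$. The open real ball is $B_\delta(w)$, and $B_\delta=B_\delta(0)$. The closed ball of radius $\delta$ about $0$ in $\C^d$ is $\mathbb B_\delta$. The unit ball of $\R^k$ has volume $\omega_k$. The Jacobian of $F$ is $J_F$. The exterior power $\Lambda^kT$ is the matrix of $k\times k$ minors of $T$. If $T$ has singular values $s_1(T)\ge s_2(T)\ge\cdots$, then $\|\Lambda^kT\|=s_1(T)\cdots s_k(T)$, and we put
\[
\Pi_T(t)=\prod_i\max\{1,t\,s_i(T)\}=\max_{k\ge0}t^k\|\Lambda^kT\|.
\]
Empty products equal $1$, and $\log_+=\max\{0,\log\}$. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$, using the order $\preceq$ for symmetric matrices.

\section{Preliminaries}

\subsection{Setup: Analytic Losses}

The setting is that of \cite{mi}. The parameter set $W\subset\R^d$ is bounded and open, the data space $\mathcal Z$ is a compact subset of a Euclidean space, and $Z,Z_1,\dots,Z_n$ are independent with law $P$. For a loss $\ell\ge0$, put
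\[
\ell_w=\ell(\cdot,w),\qquad R(w)=\E[\ell_w(Z)],\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell_w(Z_i).
\]
All derivatives are taken in $w$. We fix an arbitrary $w_0\in W$.

\begin{assumption}\label{as:an}
The loss is analytic on $\mathcal O\times W$ for an open set $\mathcal O\supset\mathcal Z$.
\end{assumption}

By compactness of $\mathcal Z$, there is then a complex polydisc $\Delta$ about $w_0$ such that $\ell$ extends to a bounded continuous function on $\mathcal Z\times\Delta$ that is holomorphic in $w$.

\subsection{Our Interest: Local Covering Numbers}

Let $N(A,\tau)$ be the least number of closed balls of radius $\tau$, centered in $A$, that cover $A$. Using the metric of $L^p(P)$, define
\begin{align*}
N_p(\delta,\tau)&=N\bigl(\{\ell_w:w\in B_\delta(w_0)\},\tau\bigr),\\
N_p^{\rm lin}(\delta,\tau)&=\sup_{w\in B_\delta(w_0)}N\bigl(\{\langle\nabla\ell(\cdot,w),v\rangle:v\in B_\delta\},\tau\bigr).
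\end{align*}

We use two elementary facts. First, if maps $f,g$ from a set $A$ to normed spaces satisfy $\|f(x)-f(x')\|\le a\|g(x)-g(x')\|+b$ for all $x,x'$, then
\begin{equation}\label{eq:compare}
N(f(A),a\tau+b)\le N(g(A),\tau).
\end{equation}
Second, a linear map $T$ from $\R^d$ to a Hilbert space satisfies
\begin{equation}\label{eq:ellipsoid}
\Pi_T(\delta/\tau)\le N(TB_\delta,\tau)\le\Pi_T(3d\delta/\tau).
\end{equation}
For the left inequality, project onto the top $k$ singular directions and compare volumes. For the right one, round the $i$th coordinate in the right singular basis toward zero to a multiple of $\tau/(d\,s_i(T))$, or to $0$ if $s_i(T)=0$.

\subsection{Local RLCT and Local Exponents}

\paragraph{Local RLCT}
Suppose that $w_0$ is a local minimizer and $R$ is not constant near $w_0$. The local RLCT $\lambda\in(0,\infty)$ is the supremum of those $s$ for which $(R-R(w_0))^{-s}$ is integrable near $w_0$. By \cite[Main Theorem 1]{mi},
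\begin{equation}\label{eq:rank}
r:=\rank\nabla^2R(w_0)\le2\lambda.
\end{equation}

\paragraph{Local exponents}
For arbitrary $w_0$, consider the analytic matrix function
\[
G(w)=\E\bigl[\nabla\ell(Z,w)\nabla\ell(Z,w)^\top\bigr],
\]
with eigenvalues $\sigma_1(w)^2\ge\dots\ge\sigma_d(w)^2$, where $\sigma_i\ge0$. For the log loss at a true parameter, $G$ is the Fisher information. Let $e_k(w)$ be the sum of the principal $k\times k$ minors of $G(w)$, with $e_0=1$. This is the $k$th elementary symmetric function of the eigenvalues.

\begin{definition}[Local exponents]
Let $D$ be the largest $k$ for which $e_k$ is not identically zero near $w_0$. With $\ord$ denoting the order of vanishing at $w_0$, put
\[
A_k=k+\tfrac12\ord e_k\quad(0\le k\le D),\qquad a_k=A_k-A_{k-1}\quad(1\le k\le D).
\]
We call $a_1,\dots,a_D$ the local exponents at $w_0$.
\end{definition}

\begin{lemma}\label{lem:exp}
Under Assumption \ref{as:an}, the following hold.
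\begin{enumerate}
\item[(a)] The $a_k$ are integers with $1\le a_1\le\dots\le a_D$, and exactly $\rank G(w_0)$ of them equal $1$.
\item[(b)] For $v$ outside a proper algebraic subset of $\R^d$ and $k\le D$, we have $\sigma_k(w_0+tv)\asymp|t|^{a_k-1}$ as $t\to0$.
\item[(c)] If $G\asymp J^\top J$ near $w_0$ for an analytic matrix function $J$, then $D$ is the generic rank of $J$, and $A_k-k$ is the least order of a $k\times k$ minor of $J$.
\end{enumerate}
\end{lemma}

The lemmas are proved in Appendix \ref{app:proof}. The classical theorems we use are stated in Appendix \ref{app:classical}.

\section{Main Results}

We first determine the covering number, then compare it with the local RLCT, and finally give explicit constants. In the proofs we translate so that $w_0=0$.

\subsection{Sharp Local Covering Bound}

\begin{maintheorem}[Sharp Local Covering Bound]\label{thm:sharp}
Under Assumption \ref{as:an}, for every $w_0\in W$ there are $c,C>0$ and $\delta_0\in(0,1)$ such that, for all $p\in[1,\infty]$, $0<\delta\le\delta_0$ and $\tau>0$,
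\[
\prod_{i=1}^D\max\Bigl\{1,\frac{c\,\delta^{a_i}}{\tau}\Bigr\}
\le N_p(\delta,\tau)\le
\prod_{i=1}^D\max\Bigl\{1,\frac{C\delta^{a_i}}{\tau}\Bigr\}.
\]
\end{maintheorem}

The local loss class therefore has the covering numbers of a box with sides $\delta^{a_1},\dots,\delta^{a_D}$. Resolutions above $\delta^2$ detect only the sides with $a_i=1$. Because the exponents are nondecreasing, the theorem can also be written as
\begin{equation}\label{eq:max}
\max_{0\le k\le D}(c/\tau)^k\delta^{A_k}\le N_p(\delta,\tau)\le\max_{0\le k\le D}(C/\tau)^k\delta^{A_k}.
\end{equation}

\paragraph{Proof Outline}
We first replace the loss class by the image of a map into a Euclidean space.

\begin{lemma}[Finite reduction]\label{lem:reduce}
There are $c,C>0$ and a holomorphic map $F:\Delta\to\C^m$, real at real points, such that for all real $w,w'$ near $w_0$,
\[
c|F(w)-F(w')|\le\|\ell_w-\ell_{w'}\|_1\le\|\ell_w-\ell_{w'}\|_\infty\le C|F(w)-F(w')|.
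\]
Moreover, $G\asymp J_F^\top J_F$ near $w_0$.
\end{lemma}

We then bound the covering number of the image by Jacobian minors. Say that a $C^1$ map $h$ into $\R^m$ has \emph{valency} $\nu\ge1$ on a set $A$ if the following holds. For every $k\ge1$, real affine $k$-plane $V$, linear map $\pi:\R^m\to\R^k$ and $y\in\R^k$, the equation $\pi h=y$ has at most $\nu^k$ solutions in $A\cap V$ at which the differential of $\pi h|_V$ is invertible. The area formula then gives
\begin{equation}\label{eq:area}
\int_{A'}|\det J_{\pi h|_V}|\le\nu^k\operatorname{vol}_k\bigl(\pi h(A')\bigr)
\qquad(A'\subset A\cap V\text{ Borel}).
\end{equation}
A polynomial map of degree at most $q$ has valency $q$, and a map analytic near a closed ball has finite valency on that ball (Appendix \ref{app:classical}).

\begin{lemma}[Upper bound]\label{lem:upper}
Let $F$ be a holomorphic map from a neighborhood of $\mathbb B_{(d+1)\delta}$ to $\C^m$, real at real points. Suppose that $\Imag F$ has valency $\nu$ on $\mathbb B_{(d+1)\delta}\subset\R^{2d}$, and let $M_k$ be the maximum of $\|\Lambda^kJ_F\|$ on this ball. Then, for every $\tau>0$,
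\[
N(F(B_\delta),\tau)\le\max_{0\le k\le d}M_k\Bigl(\frac{136\,\nu md^3\delta}{\tau}\Bigr)^k.
\]
\end{lemma}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $F:B_\delta\to\R^m$ have valency $\nu$. Let $\iota:\R^k\to\R^d$ be a linear isometry and let $\pi:\R^m\to\R^k$ be linear with $\|\pi\|\le1$. If $|\det(\pi J_F\iota)|\ge\mu$ on a ball $B_\eta(w')\subset B_\delta$, then $N(F(B_\delta),\tau)\ge\mu\,(\eta/(\nu\tau))^k$ for every $\tau>0$.
\end{lemma}

\begin{proof}[Proof of Main Theorem \ref{thm:sharp}]
Take $F$ from Lemma \ref{lem:reduce}. By \eqref{eq:compare}, it suffices to prove \eqref{eq:max} for $N(F(B_\delta),\tau)$. Fix a closed complex ball about $0$ inside $\Delta$. Let $\nu$ be a valency both for $\Imag F$ on this ball and for $F$ on its real part.

By Lemma \ref{lem:exp}(c), the $k\times k$ minors of $J_F$ have order at least $A_k-k$ for $k\le D$, and vanish identically for $k>D$. These are statements about Taylor coefficients, so they also hold in the complex domain. For small $\delta$ we get $M_k\le C'\delta^{A_k-k}$ for $1\le k\le D$, and $M_k=0$ for $k>D$. Lemma \ref{lem:upper} gives the upper bound.

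For $1\le k\le D$, choose a $k\times k$ minor $g$ of order exactly $A_k-k$. Its lowest homogeneous part has absolute value at least some $2\mu>0$ on some ball $B_\eta(v)\subset B_1$. Hence $|g|\ge\mu\delta^{A_k-k}$ on $B_{\eta\delta}(\delta v)$ for all small $\delta$. Lemma \ref{lem:lower} yields
\[
N(F(B_\delta),\tau)\ge\mu(\eta/\nu)^k\delta^{A_k}\tau^{-k}.
\]
The case $k=0$ is trivial, and maximizing over $k$ finishes the proof.
\end{proof}

\subsection{Optimal Range of the RLCT Bound}

\begin{maintheorem}[Optimal RLCT Bound]\label{thm:rlct}
Under Assumption \ref{as:an}, let $w_0$ be a local minimizer near which $R$ is not constant. Put
\[
\kappa=\min_{2\lambda<k\le D}\frac{A_k}{k-2\lambda},
\]
with $\kappa=\infty$ and $\delta^\kappa=0$ if $D\le2\lambda$. The following hold for all $p\in[1,\infty]$ and $0<\delta\le\delta_0$, with constants independent of $p$ and $\delta$.
\begin{enumerate}
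\item[(i)] There is $L>0$ such that $N_p(\delta,\tau)\le(1+L/\tau)^{2\lambda}$ for all $\tau>\delta^\kappa$.
\item[(ii)] If $\kappa<\infty$, then for every $L>0$ there is $c_1>0$ such that $N_p(\delta,\tau)>(1+L/\tau)^{2\lambda}$ for all $0<\tau\le c_1\delta^\kappa$.
\item[(iii)] If $\operatorname{Cov}(\nabla\ell(Z,w_0))\preceq\alpha\nabla^2R(w_0)$ for some $\alpha>0$, then either $\kappa=\infty$ or
\[
\kappa\ge2+\frac{4\lambda-r}{D-2\lambda}\ge2+\frac{2\lambda}{D-2\lambda}>2.
\]
\end{enumerate}
\end{maintheorem}

Parts (i) and (iii) contain \eqref{eq:mi}. Part (ii) shows that any valid threshold $\rho_\delta$ in \eqref{eq:mi} is at least a constant times $\delta^\kappa$, since $2L/(\tau-\rho_\delta)\le4L/\tau$ for $\tau\ge2\rho_\delta$.

\begin{proof}
(i) We bound each term on the right of \eqref{eq:max}, taking $C\ge1$ and $L=\max\{C,C^{D/(2\lambda)}\}$. For $k\le2\lambda$ the term is at most $(1+C/\tau)^{2\lambda}$. For $k>2\lambda$ we have $\delta^{A_k}\le\delta^{\kappa(k-2\lambda)}\le\tau^{k-2\lambda}$, so the term is at most $C^k\tau^{-2\lambda}\le(L/\tau)^{2\lambda}$.

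(ii) Let $k$ attain the minimum defining $\kappa$, and let $\tau\le c_1\delta^\kappa$ with $c_1\le1$. By \eqref{eq:max},
\[
N_p(\delta,\tau)\ge c^k(\delta^\kappa/\tau)^{k-2\lambda}\tau^{-2\lambda}\ge c^kc_1^{-(k-2\lambda)}\tau^{-2\lambda}.
\]
For small $c_1$ this exceeds $(1+L)^{2\lambda}\tau^{-2\lambda}\ge(1+L/\tau)^{2\lambda}$.

(iii) Since $\nabla R(w_0)=0$, the covariance equals $G(w_0)$, so $\rank G(w_0)\le r$. Lemma \ref{lem:exp}(a) gives $A_k\ge2k-r$. Hence, for $2\lambda<k\le D$,
\[
\frac{A_k}{k-2\lambda}\ge2+\frac{4\lambda-r}{k-2\lambda}.
\]
The claim follows because $4\lambda-r\ge2\lambda>0$ by \eqref{eq:rank}.
\end{proof}

The next result shows that, when $1\le r<D$, the RLCT places no restriction on the exponents beyond \eqref{eq:rank}. In particular, no function of $\lambda$ bounds the covering exponent $D$ at the finest scales. Taking every $a_i\le2$ also gives equality in the first inequality of (iii).

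\begin{proposition}\label{prop:any}
Let $1\le a_1\le\dots\le a_D$ be integers, exactly $r$ of which equal $1$, where $1\le r<D$. Let $\lambda\ge r/2$ be rational. There is a realizable polynomial regression model with a global minimizer that satisfies the condition in (iii) and has local exponents $(a_i)$, Hessian rank $r$ and local RLCT $\lambda$.
\end{proposition}

The construction is given in Appendix \ref{app:any}.

\subsection{Explicit Covering Bound in High Dimensions}

The constants above depend on the model. To obtain explicit ones, suppose that the closure of $B_\delta(w_0)$ lies in $W$. For an integer $q\ge1$, put
\[
K=(4d)^{5q},\qquad
\varepsilon_q=\frac{\delta^{q+1}}{q!}\sup_{\mathcal Z\times B_\delta(w_0)}\|\nabla^{q+1}\ell\|,\qquad
\mathcal H(t)=\sup_{w\in B_\delta(w_0)}\sum_{i=1}^d\log_+\frac{\delta\sigma_i(w)}{t}.
\]

\begin{maintheorem}[Linearization Bound]\label{thm:lin}
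Under Assumption \ref{as:an}, for every $p\in[1,\infty]$ and every $\tau>0$ with $\tau\ge4K\varepsilon_q$,
\[
N_p^{\rm lin}(\delta,K\tau)\le N_p(\delta,\tau)\le N_p^{\rm lin}(\delta,\tau/K).
\]
In particular,
\begin{equation}\label{eq:entropy}
\mathcal H(K\tau)\le\log N_2(\delta,\tau)\le\mathcal H\bigl(\tau/(3dK)\bigr).
\end{equation}
If $\ell$ is a polynomial of degree at most $q$ in $w$, these bounds hold for all $\tau>0$.
\end{maintheorem}

Suppose that at each point of the ball at most $k$ of the numbers $\delta\sigma_i(w)$ exceed $\tau/(3dK)$. Then the two sides of \eqref{eq:entropy} differ by at most $k\log(3dK^2)=O(kq\log(4d))$. The $k$ active directions may vary with $w$. The polynomial case includes linear networks with the squared loss, where $q$ is twice the depth.

Some growth of $K$ with $d$ is necessary. Take $\ell(z,w)=4+\sum_iz_iw_i^2$ on $W=B_2$, with $Z$ uniform on $\{\pm1\}^d$, $w_0=0$ and $\delta=1$. The points at distance $0.9$ along the positive axes show that $N_2(1,1/2)\ge d$. However, $\sigma_i(w)\le2/\sqrt i$ on $B_1$, so $N_2^{\rm lin}(1,t)$ is bounded independently of $d$ for each $t>0$.

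\paragraph{Proof}
The proof reduces to the following consequence of Lemmas \ref{lem:upper} and \ref{lem:lower}.

\begin{lemma}[Polynomial maps]\label{lem:poly}
Let $Q:\R^d\to\R^m$ be a polynomial map of degree at most $q$, and put $\Phi(t)=\sup_{w\in B_\delta}\Pi_{J_Q(w)}(t)$. Then, for every $\tau>0$,
\[
\Phi\Bigl(\frac{\delta}{8d^2q^3\tau}\Bigr)\le N(Q(B_\delta),\tau)\le\Phi\Bigl(\frac{136\,qmd^3(5d)^{q-1}\delta}{\tau}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Main Theorem \ref{thm:lin}]
Let $Q$ be the Taylor polynomial of degree $q$ of $w\mapsto\ell_w$ at $0$. Its values lie in a subspace $E\subset L^p(P)$ of dimension $m$, where $1\le m\le\binom{d+q}{q}\le(2d)^q$. By John's theorem, $E$ has a Euclidean norm with $|g|\le\|g\|_p\le\sqrt m\,|g|$.

Let $N_Q(t)$ and $N_Q^{\rm lin}(t)$ be the quantities $N_p(\delta,t)$ and $N_p^{\rm lin}(\delta,t)$ with $Q$ in place of $\ell$. Apply Lemma \ref{lem:poly} and \eqref{eq:ellipsoid} in the Euclidean norm, and change norms by \eqref{eq:compare}. This gives
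\[
N_Q(t)\le\Phi(K_1\delta/t)\le N_Q^{\rm lin}(t/K_1),\qquad
N_Q^{\rm lin}(K_2t)\le\Phi\Bigl(\frac{3d\sqrt m\,\delta}{K_2t}\Bigr)\le N_Q(t),
\]
where $K_1=136\,qm^{3/2}d^3(5d)^{q-1}$ and $K_2=24d^3q^3\sqrt m$. We have
\[
K_1\le28q\,(10\sqrt2)^qd^{5q/2+2},\qquad K_2\le24\,(3\sqrt2)^qd^{q/2+3}.
\]
Both are at most $K_0=(400d^5)^q$, and $2K_0\le K$.

Write $\varepsilon=\varepsilon_q$. Taylor's theorem gives $|\nabla(\ell-Q)|\le\varepsilon/\delta$ on $\mathcal Z\times B_\delta$. Hence the increments of $\ell$ and $Q$ between two points of $B_\delta$ differ by at most $2\varepsilon$, uniformly in $z$. The same is true of their linearizations. By \eqref{eq:compare},
\begin{gather*}
N_p(\delta,\tau)\le N_Q(\tau-2\varepsilon)\le N_p^{\rm lin}\Bigl(\delta,\frac{\tau-2\varepsilon}{K_0}-2\varepsilon\Bigr),\\
N_p^{\rm lin}\bigl(\delta,K_0(\tau+2\varepsilon)+2\varepsilon\bigr)\le N_Q(\tau+2\varepsilon)\le N_p(\delta,\tau).
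\end{gather*}
Since $\tau\ge4K\varepsilon$, the last radius in the first line is at least $2\tau/K-4\varepsilon\ge\tau/K$. The first radius in the second line is at most $2K_0\tau\le K\tau$. This proves the first claim.

In $L^2(P)$, the map $v\mapsto\langle\nabla\ell(\cdot,w),v\rangle$ has singular values $\sigma_i(w)$, so \eqref{eq:entropy} follows from \eqref{eq:ellipsoid}. For a polynomial loss of degree at most $q$ we have $\varepsilon_q=0$.
\end{proof}

\section{Application}

\subsection{Local Generalization Error Bounds}

The generalization bound of \cite{mi} contains a term $C\delta^2$ that does not decrease with $n$. The covering bounds above remove it.

\begin{corollary}\label{cor:gen}
Under Assumption \ref{as:an}, let $\ell\le B$ on $\mathcal Z\times B_\delta(w_0)$, and fix $\eta\in(0,1)$ and $\gamma>0$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $w\in B_\delta(w_0)$.
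\begin{enumerate}
\item[(i)] If $\delta\le\delta_0$, then
\[
R(w)\le R_S(w)+2\gamma+B\sqrt{\frac{\sum_{i=1}^D\log_+(C\delta^{a_i}/\gamma)+\log(1/\eta)}{2n}}.
\]
\item[(ii)] In the setting of Main Theorem \ref{thm:lin}, if $\gamma\ge4K^2\varepsilon_q$, then
\[
R(w)\le R_S(w)+\gamma+B\sqrt{\frac{\mathcal H(\gamma/K^3)+\log(1/\eta)}{2n}}.
\]
\end{enumerate}
\end{corollary}

One may take $\gamma=B/\sqrt n$ in (i), and also in (ii) for a polynomial loss. Being uniform in $w$, both bounds cover any learned parameter that lies in the ball. The proof is in Appendix \ref{app:gen}.

\subsection{Local Complexity of Reduced-Rank Regression}\label{sec:rrr}

\paragraph{Problem Setup}
In both examples, $\ell((x,y),w)=|y-\phi_w(x)|^2$ and $Y=\phi_{w_0}(X)+\xi$. The noise $\xi$ is bounded, centered, independent of $X$, and has positive definite covariance. The examples in \cite{mi} are noiseless; adding noise changes the loss class but not $R-R(w_0)$, and hence not the RLCT. Writing $\partial_v$ for the derivative in direction $v$, we have near $w_0$
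\begin{equation}\label{eq:reg}
v^\top G(w)v=4\E\langle\xi,\partial_v\phi_w(X)\rangle^2+4\E\langle\phi_{w_0}(X)-\phi_w(X),\partial_v\phi_w(X)\rangle^2\asymp\E|\partial_v\phi_w(X)|^2.
\end{equation}
Since $v^\top\nabla^2R(w_0)v=2\E|\partial_v\phi_{w_0}(X)|^2$, the condition in Main Theorem \ref{thm:rlct}(iii) holds, and $\rank G(w_0)=r$.

Now let $\phi_w(x)=UVx$ with $U\in\R^{m_2\times h}$, $V\in\R^{h\times m_1}$ and $h<\min\{m_1,m_2\}$. Assume that $\E[XX^\top]$ is positive definite. Let $w_0=(U_0,V_0)$ be any parameter, with $\rank U_0=r_U$ and $\rank V_0=r_V$.

\paragraph{Derivation of the Local Exponents}
By \eqref{eq:reg}, $G\asymp J^\top J$ for $J(\dot U,\dot V)=\dot UV+U\dot V$. The operator $JJ^\top$ sends $M$ to $UU^\top M+MV^\top V$. Its eigenvalues are $s_j(U)^2+s_k(V)^2$ for $j\le m_2$ and $k\le m_1$. On a generic line $w_0+tv$, the value $s_j(U)$ has order $1$ for $j\le r_U$, has order $|t|$ for $r_U<j\le h$, and is zero for $j>h$. The analogous statement holds for $V$. By Lemma \ref{lem:exp}(b), there are $r$ exponents equal to $1$ and $D-r$ equal to $2$, where
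\[
r=m_1m_2-(m_2-r_U)(m_1-r_V),\qquad D=h(m_1+m_2-h).
\]

\paragraph{Derivation of the Local Covering Number}
Main Theorem \ref{thm:sharp} gives
\[
N_p(\delta,\tau)\asymp\max\{1,\delta/\tau\}^r\max\{1,\delta^2/\tau\}^{D-r},
\]
and $\kappa=(2D-r)/(D-2\lambda)$ when $D>2\lambda$. For $(m_1,m_2,h)=(3,10,2)$ and a target of rank one, the three minimizers studied in \cite{mi} have the following values. The column $2\lambda$ is taken from that paper.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $(r_U,r_V)$ & $r$ & $2\lambda$ & $D$ & optimal threshold\\
\midrule
$w_1$ & $(2,1)$ & 14 & 14 & 22 & $\delta^{15/4}$\\
$w_2$ & $(1,2)$ & 21 & 21 & 22 & $\delta^{23}$\\
$w_3$ & $(1,1)$ & 12 & 14 & 22 & $\delta^{4}$\\
\bottomrule
\end{tabular}
\end{center}
The points $w_1$ and $w_3$ have the same RLCT, but for $\tau\le\delta^2$ the covering number at $w_3$ is smaller by a factor of order $\delta^2$.

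\subsection{Local Complexity of a Tanh Network}

\paragraph{Problem Setup}
Let $\phi_w(x)=\sum_{j=1}^hc_j\tanh(b_jx)$ and $w_0=0\in\R^{2h}$. Assume that $X$ has infinite support in $[-1,1]$.

\paragraph{Derivation of the Local Exponents}
Near $0$ we have $\phi_w(x)=\sum_{i\ge1}t_if_i(w)x^{2i-1}$, where $f_i=\sum_jc_jb_j^{2i-1}$ and every $t_i$ is nonzero. Let $J$ be the differential of $w\mapsto\phi_w\in L^2(P)$. By \eqref{eq:reg}, $e_k$ is comparable to the squared Hilbert--Schmidt norm of
\[
\Lambda^kJ=\sum_{i_1<\dots<i_k}t_{i_1}\cdots t_{i_k}\,(x^{2i_1-1}\wedge\dots\wedge x^{2i_k-1})\otimes(df_{i_1}\wedge\dots\wedge df_{i_k}).
\]
Each term is homogeneous in $w$ of degree $\sum_j(2i_j-1)\ge k^2$, with equality only for the indices $(1,\dots,k)$.

This lowest term is nonzero for $k\le2h$. The powers of $x$ are independent, so it suffices to show that $df_1,\dots,df_{2h}$ are independent at one point. Choose all $c_j\ne0$ and the $b_j^2$ distinct and nonzero. A relation $\sum_{i\le2h}\beta_idf_i=0$ gives the odd polynomial $\sum_i\beta_ib^{2i-1}$ a double zero at each $\pm b_j$. Its degree is below $4h$, so it vanishes. Hence $D=2h$, $A_k=k^2+k$ and $a_k=2k$.

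\paragraph{Derivation of the Local Covering Number}
We obtain
\[
N_p(\delta,\tau)\asymp\prod_{k=1}^{2h}\max\{1,\delta^{2k}/\tau\}.
\]
All the growth occurs below the threshold of \eqref{eq:mi}. At resolution $\tau=\delta^\theta$, fewer than $\theta/2$ factors exceed $1$, whatever the width.

\section{Conclusion}

The local covering numbers of an analytic model are determined, at all resolutions, by finitely many vanishing orders attached to $G$. The bound with exponent $2\lambda$ holds exactly down to resolutions of order $\delta^\kappa$. In the range of Main Theorem \ref{thm:lin}, the number of parameters costs only a logarithm per active direction. We have not determined the best growth of $K$ with $d$, and our arguments do not cover non-analytic models such as ReLU networks.

\appendix

\section{Full Proofs}\label{app:proof}

\subsection{Proof of Lemma \ref{lem:exp}}

(a) Each $e_k$ is nonnegative and analytic, so its order is even. Newton's inequality $e_{k-1}e_{k+1}\le e_k^2$ gives $\ord e_{k-1}+\ord e_{k+1}\ge2\ord e_k$, that is, $a_{k+1}\ge a_k$. Also $a_1=A_1\ge1$. Therefore $a_k=1$ if and only if $A_k=k$. This means $e_k(w_0)>0$, or equivalently $k\le\rank G(w_0)$.

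(b) Choose $v$ at which the lowest homogeneous parts of $e_1,\dots,e_D$ are nonzero. Then $e_k(w_0+tv)\asymp|t|^{2(A_k-k)}$. Since $e_k\asymp\sigma_1^2\cdots\sigma_k^2$, the claim follows by taking consecutive ratios.

(c) By the min--max principle, the ordered eigenvalues of $G$ and $J^\top J$ are comparable. By the Cauchy--Binet formula, $e_k$ is then comparable to the sum of the squared $k\times k$ minors of $J$. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}

For real $\psi\in L^\infty(P)$, define holomorphic functions
\[
F_\psi(w)=\E[\psi(Z)\ell(Z,w)],\qquad g_\psi(w,w')=F_\psi(w)-F_\psi(w').
\]
The ring of holomorphic germs at $(w_0,w_0)$ is Noetherian. Hence the ideal generated by all the $g_\psi$ is generated by some $g_{\psi_1},\dots,g_{\psi_m}$. Put $F=(F_{\psi_1},\dots,F_{\psi_m})$. The first inequality of the lemma holds because the $\psi_j$ are bounded.

If $\|\psi\|_1\le1$, then $|g_\psi|\le2\sup_{\mathcal Z\times\Delta}|\ell|$ on $\Delta\times\Delta$. Cartan's division theorem gives
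\[
|g_\psi(w,w')|\le C|F(w)-F(w')|
\]
on a neighborhood of $(w_0,w_0)$, where neither the neighborhood nor $C$ depends on $\psi$. For real $w,w'$, the supremum of the left side over these $\psi$ is $\|\ell_w-\ell_{w'}\|_\infty$. This proves the last inequality.

Finally, put $w'=w+tv$, divide by $|t|$, and let $t\to0$. The $L^2$ norm lies between the $L^1$ and $L^\infty$ norms, so $v^\top G(w)v\asymp|J_F(w)v|^2$. \qed

\subsection{Proof of Lemma \ref{lem:upper}}

Let $w_1,\dots,w_N\in B_\delta$ be a maximal family whose images are at mutual distance greater than $\tau$. These images form a $\tau$-cover, so it suffices to bound $N$. Put
\[
\rho=d\delta,\qquad b=(d+1)\delta,\qquad t=2\rho/\tau,\qquad
T=\{w\in\mathbb B_b:|\Imag F(w)|<\tau/2\}.
\]

\emph{Step 1: the volume of the graph.}
Let $\Gamma\subset\C^{d+m}$ be the graph of $tF$. The open balls of radius $\rho$ about the points $(w_j,tF(w_j))$ are disjoint, and each projects into $\mathbb B_b$. Thus $\Gamma$ meets each ball in a closed complex submanifold of dimension $d$ through its center. By Lelong's inequality, each piece has volume at least $\omega_{2d}\rho^{2d}$.

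On the $j$th piece, $|F(w)-F(w_j)|<\tau/2$. Since $F(w_j)$ is real, the piece lies over $T$. The volume element of $\Gamma$ is $\det(I_d+t^2J_F^*J_F)$, so the Cauchy--Binet formula gives
\begin{equation}\label{eq:graph}
N\omega_{2d}\rho^{2d}\le\sum_{k=0}^dt^{2k}\sum_{|I|=|I'|=k}\int_T|\det J_{I,I'}|^2.
\end{equation}
Here $J_{I,I'}$ is the submatrix of $J_F$ with rows $I$ and columns $I'$, and integration is against Lebesgue measure on $\R^{2d}$.

\emph{Step 2: one minor.}
Fix $k\ge1$ and $I,I'$, and write $w=x+iy$. By the Cauchy--Riemann equations, the $j$th column of the Jacobian of $F_I=(F_l)_{l\in I}$ equals
\[
\partial_{y_j}\Imag F_I+i\,\partial_{x_j}\Imag F_I.
\]
Multilinearity gives $|\det J_{I,I'}|\le\sum_S|\det\partial_S\Imag F_I|$, where $S$ runs over the $2^k$ ways of choosing one of $x_j,y_j$ for each $j\in I'$.

Fix $S$ and freeze the other $2d-k$ real coordinates. On the resulting slice of $T$, the map $\Imag F_I$ takes values in a cube of side $\tau$. By \eqref{eq:area}, the integral of $|\det\partial_S\Imag F_I|$ over the slice is at most $(\nu\tau)^k$. The frozen coordinates range over a ball of volume $\omega_{2d-k}b^{2d-k}$.

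The unit ball of $\R^j$ contains a double cone of volume $2\omega_{j-1}/j$, so $\omega_{2d-k}\le d^k\omega_{2d}$. Bounding the second factor $|\det J_{I,I'}|$ by $M_k$, we obtain
\[
\int_T|\det J_{I,I'}|^2\le M_k\Bigl(\frac{2\nu d\tau}{b}\Bigr)^k\omega_{2d}b^{2d}.
\]
This also holds for $k=0$.

\emph{Step 3: summation.}
There are at most $(md)^k/(k!)^2$ pairs $(I,I')$ of size $k$. Also $t^2\tau/b\le4d\delta/\tau$ and $(b/\rho)^{2d}\le e^2$. Hence \eqref{eq:graph} gives
\[
N\le e^2\sum_{k=0}^d\frac{M_k}{(k!)^2}\Bigl(\frac{8\nu md^3\delta}{\tau}\Bigr)^k
\le17\max_{0\le k\le d}M_k\Bigl(\frac{8\nu md^3\delta}{\tau}\Bigr)^k.
\]
If $\delta M_1\le\tau$, the single point $F(0)$ is a $\tau$-cover and the lemma is immediate. Otherwise the maximum is attained at some $k\ge1$, and $17\cdot8^k\le136^k$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

Apply \eqref{eq:area} to the $k$-dimensional disc $A'=B_\eta(w')\cap(w'+\iota\R^k)$. The left side is at least $\mu\omega_k\eta^k$. The set $\pi F(A')$ is covered by $N(F(B_\delta),\tau)$ balls of radius $\tau$, so the right side is at most $\nu^kN(F(B_\delta),\tau)\,\omega_k\tau^k$. \qed

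\subsection{Proof of Lemma \ref{lem:poly}}

Let $\mu_k$ be the maximum of $\|\Lambda^kJ_Q\|$ on the closed real ball $\overline{B_\delta}$. Then $\Phi(t)=\max_k\mu_kt^k$.

\emph{Upper bound.}
Let $x+iy\in\mathbb B_{(d+1)\delta}$, and choose $u>0$ with $\sinh u=d+1$. The matrix function
\[
f(\theta)=\Lambda^kJ_Q\Bigl(\frac{x\cos\theta}{\cosh u}+\frac{y\sin\theta}{\sinh u}\Bigr)
\]
is a trigonometric polynomial of degree at most $j=k(q-1)$. For real $\theta$ its argument lies in $\overline{B_\delta}$ by the Cauchy--Schwarz inequality, so $\|f(\theta)\|\le\mu_k$. The function $e^{ij\theta}f(\theta)$ is a polynomial in $e^{i\theta}$, and the maximum principle gives $\|f(iu)\|\le e^{ju}\mu_k$. Now $f(iu)=\Lambda^kJ_Q(x+iy)$ and $e^u\le2d+3\le5d$. Thus $M_k\le(5d)^{k(q-1)}\mu_k$. Since $\Imag Q$ is a real polynomial map of degree at most $q$, Lemma \ref{lem:upper} applies with $\nu=q$.

\emph{Lower bound.}
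Let $k\ge1$ with $\mu_k>0$, and let $\mu_k$ be attained at $w_*$. Choose $\iota$ and $\pi$ from the top $k$ singular vectors of $J_Q(w_*)$. The polynomial $g=\det(\pi J_Q\iota)$ has degree at most $kq$, and $\max_{\overline{B_\delta}}|g|=|g(w_*)|=\mu_k$. Kellogg's inequality gives $|\nabla g|\le k^2q^2\mu_k/\delta$ on $\overline{B_\delta}$.

Put $\eta=\delta/(4k^2q^2)$ and $w'=(1-\eta/\delta)w_*$. The ball $B_\eta(w')$ lies in $B_\delta$ and within distance $2\eta$ of $w_*$. Hence $|g|\ge\mu_k/2$ on it, and Lemma \ref{lem:lower} yields
\[
N(Q(B_\delta),\tau)\ge\frac{\mu_k}{2}\Bigl(\frac{\delta}{4k^2q^3\tau}\Bigr)^k\ge\mu_k\Bigl(\frac{\delta}{8d^2q^3\tau}\Bigr)^k.
\]
Maximizing over $k$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:any}}\label{app:any}

Choose integers $l\ge0$ and $j\ge a_D$ with $l/(4j)=\lambda-r/2$. For $w=(u,v)\in\R^D\times\R^l$, define
\[
f_i=u_1^{a_i-1}u_i\quad(i<D),\qquad f_D=u_1^{a_D-1}u_D+|v|^{2j}.
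\]
Let $\phi_w(x)=\langle f(w),x\rangle$ and let $(X,Y)$ be uniform on $\{\pm1\}^{D+1}$. For the squared loss, $R=1+|f|^2$. Thus $w_0=0$ is a global minimizer that realizes the regression function, and its Hessian rank is $r$. By Section \ref{sec:rrr}, the covariance condition holds and $G\asymp J_f^\top J_f$.

The $i$th row of $J_f$ has order at least $a_i-1$, so every $k\times k$ minor has order at least $\sum_{i\le k}(a_i-1)$. The leading minor is triangular with diagonal entries $u_1^{a_i-1}$, and attains this order. Lemma \ref{lem:exp}(c) shows that the local exponents are the prescribed ones.

For $i>r$ we have $|u_1^{a_i-1}u_i|\le|u_1|$ near $0$. Therefore $|f|^2\asymp u_1^2+\dots+u_r^2+|v|^{4j}$. The set where this is at most $t$ has local volume of order $t^{r/2+l/(4j)}$, so the local RLCT is $\lambda$. \qed

\subsection{Proof of Corollary \ref{cor:gen}}\label{app:gen}

We use the standard bracketing argument. Suppose that $w_1,\dots,w_N\in B_\delta(w_0)$ and a function $b\ge0$ have the following property: every $w\in B_\delta(w_0)$ satisfies $|\ell_w-\ell_{w_j}|\le b$ on $\operatorname{supp}P$ for some $j$. Then $l_j=\max\{\ell_{w_j}-b,0\}$ takes values in $[0,B]$, and $l_j\le\ell_w\le l_j+2b$ on $\operatorname{supp}P$. Hoeffding's inequality and a union bound over the $l_j$ give, with probability at least $1-\eta$,
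\[
R(w)\le R_S(w)+2\E[b]+B\sqrt{\frac{\log N+\log(1/\eta)}{2n}}\qquad(w\in B_\delta(w_0)).
\]
For (i), take $b=\gamma$ and apply Main Theorem \ref{thm:sharp} with $p=\infty$. By continuity, $L^\infty(P)$ bounds hold everywhere on $\operatorname{supp}P$.

For (ii), take a minimal $L^2(P)$ cover of radius $\tau=\gamma/K$. By \eqref{eq:entropy} and $3d\le K$, we have $\log N\le\mathcal H(\gamma/K^3)$. Let $Q$, $E$ and $m$ be as in the proof of Main Theorem \ref{thm:lin}, with $E$ spanned by continuous functions. Choose an $L^2(P)$-orthonormal basis $\psi_1,\dots,\psi_m$ of $E$, and put $\Psi=(\sum_i\psi_i^2)^{1/2}$. Then $\E[\Psi]\le\sqrt m$, and $|g|\le\|g\|_2\Psi$ on $\operatorname{supp}P$ for all $g\in E$.

Applying this to $g=Q(w)-Q(w_j)$ shows that $b=(\tau+2\varepsilon_q)\Psi+2\varepsilon_q$ has the required property. Finally, $2\E[b]\le4\sqrt m\,\tau\le\gamma$. \qed

\section{Classical Results}\label{app:classical}

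\paragraph{Lelong's inequality \cite[\S15]{chirka}.}
A closed complex submanifold of dimension $d$ of an open ball of radius $\rho$, passing through the center, has $2d$-dimensional volume at least $\omega_{2d}\rho^{2d}$.

\paragraph{Cartan's division theorem \cite[Chapter II, Section D]{gr}.}
Let $g_1,\dots,g_m$ be holomorphic on an open neighborhood $U$ of a point $x$. There are a neighborhood $U'$ of $x$ and a constant $C$ with the following property. Every bounded holomorphic $g$ on $U$ whose germ at $x$ lies in the ideal $(g_1,\dots,g_m)$ can be written on $U'$ as $\sum_jh_jg_j$, with $h_j$ holomorphic and $\sup_{U'}|h_j|\le C\sup_U|g|$.

\paragraph{B\'ezout's inequality.}
A system of $k$ polynomial equations of degree at most $q$ in $k$ unknowns has at most $q^k$ nondegenerate solutions. Hence polynomial maps of degree at most $q$ have valency $q$.

\paragraph{Gabrielov's finiteness theorem \cite[Theorem 3.14]{bm}.}
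The fibers of a compact subanalytic set under a linear projection have a uniformly bounded number of connected components.

To deduce finite valency, let $h$ be analytic near a closed ball $A$. Normalize $\pi$ to have Frobenius norm at most $1$. Describe $V$ by a point of $A$ and an orthogonal projection, and restrict to $|y|\le\max_A|h|$. The sets $\{x\in A\cap V:\pi h(x)=y\}$ are then the fibers of a compact semianalytic set. Each nondegenerate solution is an isolated point of its fiber, so their number is uniformly bounded.

\paragraph{Kellogg's inequality \cite{kellogg}.}
A real polynomial $g$ of degree at most $j$ satisfies $\max_{\overline{B_\delta}}|\nabla g|\le(j^2/\delta)\max_{\overline{B_\delta}}|g|$.

\paragraph{John's theorem \cite{john}.}
Every real normed space of dimension $m$ has a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le\sqrt m\,|x|$.

\end{document}
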